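# Global stabilization of vibrating systems with bounds on the feedback and its successive derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the global stabilization of infinite-dimensional linear systems by Lipschitz static feedback, when the control and its first $p\ge1$ time derivatives must stay below prescribed values. For an admissible control operator and a skew-adjoint generator with compact resolvent, possibly augmented by a finite-dimensional block, the finite-dimensional criterion remains necessary and sufficient.

We then find the optimal decay rates in two cases. The first is that of exactly controllable skew-adjoint systems with compact resolvent and a bounded control operator $B$ such that $BB^*$ preserves regularity. Among feedbacks of class $C^{m-1,1}$ with linear overshoot near the origin, the best uniform rate for data with $k$ derivatives is $t^{-k/(p-\min(k,p/m))}$, and exponential decay is achieved when the denominator vanishes. Smoothness of the feedback law can therefore cost speed. The second case is a string driven by a boundary force, where the best exponent is $k/(p+\frac12-k)$ for $k\le\frac12$ and $1/(2p)$ beyond.

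## 1 Introduction

An actuator has limited amplitude and limited speed, while a flexible structure has modes of arbitrarily high frequency. All but finitely many of these modes are faster than the actuator. We ask whether a static feedback can still remove the energy of every initial state, and how quickly.

In finite dimension, $\dot x=Ax+Bu$ is globally stabilizable by bounded feedback exactly when $(A,B)$ is stabilizable and $A$ has no eigenvalue in the open right half-plane. Explicit stabilizers are due to Teel [16] and to Sussmann, Sontag and Yang [15]. Rate constraints were treated by backstepping in [6] and by dynamic feedback in [13]. Laporte, Chaillet and Chitour [7, 8] proved that the same condition gives a static feedback obeying arbitrary bounds on the control and on its first $p$ derivatives. Their general law has one normalized term per integrator or oscillator, with gains chosen by a finite induction.

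In infinite dimension, amplitude constraints have been studied since Slemrod [14]. See [11] for the wave equation and [3, 9, 10] for decay rates. These works saturate the collocated damping $-B^*x$, which does not limit the time derivatives of the control. Smooth open-loop controls are constructed in [4, 5], but for smooth data only. We know of no earlier result on static feedback with prescribed derivative bounds over the whole energy space of a wave equation.

Theorem 1 extends the stabilization result of [8] to infinitely many oscillators and to unbounded control operators. Theorems 2 and 3 give the optimal rates described in the abstract, and reveal two effects that do not occur in finite dimension. With a regular, exactly controllable distributed input, a Lipschitz law can damp smooth data exponentially, but a $C^2$ law with linear overshoot cannot do so uniformly. For the boundary-controlled string, every Lipschitz static stabilizer obeying the bounds has a trajectory that starts in the fundamental mode and decays no faster than $t^{-1/(2p)}$. An open-loop control with the same bounds stops that motion in finite time.

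The proofs first stabilize an auxiliary system, whose input values stand for whole smooth pulses, and then transfer its flow by a change of variables. This change of variables is a nonlinear relative of Artstein's reduction for input delays [1]. We also use the cascade construction of [15, 16], the invariance argument of [14], and the smooth Gramian of [4, 5]. The law (7) adapts the nested normalizations of [8] to frequency bands. The resulting feedbacks use the full state, and evaluating them requires solving a contractive fixed-point equation.

Section 2 states the problem and the results. Section 3 proves them, and the Appendix contains two technical points.

**Notations.** $H$ and $\mathcal U$ are real Hilbert spaces, complexified when eigenvectors are used. A map between Banach spaces is of class $\mathrm{Lip}_m$, for an integer $m\ge1$, if it is $C^{m-1}$ and its differentials of orders $0,\dots,m-1$ are globally Lipschitz. The Lipschitz constant of $f$ is $\mathrm{Lip}(f)$. Positive constants $C,c$ may change from line to line.

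For $A$ skew-adjoint, set $\Lambda=(I-A^2)^{1/2}$, $H_k=D(\Lambda^k)$ and $\|x\|_k=\|\Lambda^kx\|$. For $j\ge0$, $\Pi_j$ is the spectral projection of $\Lambda$ on $[1,2^{j+1}]$. We put $\Pi_{-1}=0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$.

## 2 Problem statement and main results

Consider
$$\dot x=Ax+Bu,\qquad x\in H,\quad u\in\mathcal U,\tag{1}$$
where $A$ generates a strongly continuous group. Throughout, $B:\mathcal U\to D(A^*)'$ is *admissible*: there are constants $C_T$, nondecreasing in $T$, such that
$$\Big\|\int_0^te^{(t-s)A}Bu(s)\,ds\Big\|\le C_T\|u\|_{L^2(0,t)},\qquad 0\le t\le T.$$
Equivalently, $\int_0^T\|B^*e^{sA^*}z\|^2ds\le C_T^2\|z\|^2$ on $D(A^*)$. The pair $(A,B)$ is *exactly controllable* if, for some $T=T_0$, this integral is also at least $c\|z\|^2$. See [17] for these notions.

A *feedback law* is a globally Lipschitz map $\nu:H\to\mathcal U$ with $\nu(0)=0$. The closed-loop system then has a unique mild solution $x\in C([0,\infty),H)$ from every initial state. We fix an integer $p\ge1$ and positive numbers $R_0,\dots,R_p$. The first definition is adapted from [8].

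**Definition 1.** A feedback law is *$p$-bounded by $(R_j)$* if, along every closed-loop trajectory, $U(t)=\nu(x(t))$ is of class $C^p$ and $\sup_{t\ge0}\|U^{(j)}(t)\|\le R_j$ for $0\le j\le p$. It is *$p$-bounded* if this holds for some bounds.

**Definition 2.** A flow on $H$ is *stable* if all its trajectories tend to $0$ and it has linear overshoot near the origin: for some $r>0$ and $L\ge1$,
$$\|x(0)\|\le r\quad\Longrightarrow\quad\|x(t)\|\le L\|x(0)\|\ \text{ for all }t\ge0.$$
A feedback law is *stabilizing* if its closed-loop flow is stable.

**Problem (BHD).** Find a stabilizing feedback law that is $p$-bounded by $(R_j)$.

The finite-dimensional solution does not carry over directly. For a skew-symmetric matrix, [7] uses $\nu(x)=-\varepsilon B^*x/(1+\|x\|^2)^{1/2}$. If $A$ is skew-adjoint and $B$ is bounded, this law gives $\dot U(0)=-\varepsilon B^*Ax(0)/\sqrt2+O(1)$ for unit vectors $x(0)\in D(A)$. So it is not $1$-bounded unless $B^*A$ is bounded.

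### 2.1 Solvability

**Theorem 1.** *Let $H=\mathbb R^n\times H'$ and $A=\mathrm{diag}(A_1,A_2)$, where $A_1$ is any matrix and $A_2$ is skew-adjoint with compact resolvent. Problem (BHD) has a solution if and only if*

*a) no eigenvalue of $A_1$ has positive real part, and*

*b) $B^*\varphi\ne0$ for every eigenvector $\varphi$ of $A^*$ whose eigenvalue lies on the imaginary axis.*

*In that case there is a solution that belongs to $\mathrm{Lip}_m$ for every $m$.*

The block $A_1$ allows rigid-body motions and arbitrary Jordan blocks.

### 2.2 Distributed input case

For $A$ skew-adjoint, we measure the speed of a feedback law by
$$E_k(t)=\sup\{\|x(t)\|:\ \|x(0)\|_k\le1\}.$$

**Theorem 2.** *Let $\dim H=\infty$ and let $A$ be skew-adjoint with compact resolvent. Assume that $B:\mathcal U\to H$ is bounded, that $(A,B)$ is exactly controllable, and that $BB^*H_l\subset H_l$ for every integer $l\ge0$. Given $m\ge1$, set*
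$$\theta(k)=p-\min(k,p/m),\qquad k>0.$$

*i) Problem (BHD) has a solution in $\mathrm{Lip}_m$, independent of $k$, with the following property. For every $k>0$ and every bounded set of initial states in $H_k$, there are $C,c>0$ such that, for $t>0$,*
$$\|x(t)\|\le Ct^{-k/\theta(k)}\ \text{ if }\theta(k)>0,\qquad \|x(t)\|\le Ce^{-ct}\ \text{ if }\theta(k)=0.$$

*ii) If $\theta(k)>0$, every stabilizing $p$-bounded feedback law that agrees near $0$ with a $\mathrm{Lip}_m$ map satisfies*
$$\limsup_{t\to\infty}\,t^{k/\theta(k)}E_k(t)>0.$$

For Lipschitz laws the optimal exponent is $k/(p-k)$ when $k<p$, and exponential decay is achieved when $k\ge p$. Item ii) applies to every $C^m$ feedback law, by a cutoff near $0$. Hence no $C^\infty$ solution of Problem (BHD) has an exponent larger than $k/p$.

An example is $w_{tt}-\Delta w+w=bu$ on a closed Riemannian manifold, with $\mathcal U=L^2$ and $H_k=H^{k+1}\times H^k$. The assumptions hold when $b$ is smooth and every geodesic meets $\{b\ne0\}$ [2, 12].

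### 2.3 Boundary input case

The model here is the string
$$w_{tt}=w_{\xi\xi}\ \text{ on }(0,1),\qquad w(0,t)=0,\qquad w_\xi(1,t)=u(t).\tag{2}$$
Its state is $x=(w,w_t)$, with $\|x\|^2=\int_0^1(w_\xi^2+w_t^2)\,d\xi$. Set
$$\alpha(k)=\frac{k}{p+\frac12-k}\ \text{ for }0<k\le\tfrac12,\qquad\alpha(k)=\frac1{2p}\ \text{ for }k\ge\tfrac12.$$

**Theorem 3.** *i) Let $A$ be skew-adjoint and $(A,B)$ exactly controllable, with $B$ admissible. Problem (BHD) has a solution in $\mathrm{Lip}_{2p}$ such that, for every $k>0$, $\|x(t)\|=O(t^{-\alpha(k)})$ uniformly on bounded sets of initial states in $H_k$.*

*ii) The string (2) satisfies these assumptions. For it, every stabilizing $p$-bounded feedback law satisfies $\limsup_{t\to\infty}t^{\alpha(k)}E_k(t)>0$ for all $k>0$. Moreover, for each such law, the fundamental mode contains initial states of every positive energy for which*
$$\limsup_{t\to\infty}\,t^{1/(2p)}\|x(t)\|>0.$$

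The last assertion has a simple cause. A static law must sometimes apply a nonzero force to a smooth initial state. This creates a travelling jump in the velocity, which the actuator is too slow to remove quickly.

## 3 Proof of the main results

Replacing $\nu(x)$ by $\rho\,\nu(x/\rho)$ multiplies all trajectories and control signals by $\rho>0$. This preserves stability, the classes $\mathrm{Lip}_m$, and decay estimates on bounded sets. It is therefore enough to construct laws that are $p$-bounded for some bounds.

### 3.1 Proof of Theorem 1

#### 3.1.1 Reduction to Propositions 1 and 2

Let $\mathcal P_T$ be the space of continuous functions $w:\mathbb R\to\mathcal U$ that vanish outside $[0,T]$, with the supremum norm. For $0\le s\le T$, put
$$G(s)w=\int_s^Te^{(\tau-s)A}Bw(\tau)\,d\tau.$$
By admissibility, $G(s)w$ is continuous in $s$ and $\|G(s)\|\le C_T\sqrt T$. Let $M_T=\sup_{0\le t\le T}\|e^{tA}\|$.

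We call $f:H\to\mathcal P_T$ a *pulse law* if three conditions hold. First, $f(0)=0$. Second, each function $f(z)$ is $C^p$ on $\mathbb R$, with derivatives of orders $0,\dots,p$ bounded independently of $z$. Third,
$$q:=M_TC_TT^{3/2}\,\mathrm{Lip}(f)\le\tfrac13.\tag{3}$$
Its *auxiliary flow* $\phi_t$ is the flow of
$$\dot z=Az+G(0)f(z).$$

**Proposition 1.** *Let $f$ be a pulse law of class $\mathrm{Lip}_m$. Then*
$$h(z)=z+\int_0^TG(s)f(\phi_sz)\,ds\tag{4}$$
*is a bi-Lipschitz bijection of $H$ fixing $0$. There is a $p$-bounded feedback law $\nu\in\mathrm{Lip}_m$ whose closed-loop trajectories are exactly the curves $t\mapsto h(\phi_tz)$.*

**Proposition 2.** *Under conditions a) and b) of Theorem 1, there is a pulse law that belongs to every $\mathrm{Lip}_m$ and has a stable auxiliary flow.*

A bi-Lipschitz conjugacy fixing $0$ preserves stability, so these propositions prove sufficiency.

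For necessity, let $A^*\varphi=\lambda\varphi$. The coordinate $y=\langle x,\varphi\rangle$ satisfies $\dot y=\bar\lambda y+\langle U,B^*\varphi\rangle$. If $\operatorname{Re}\lambda>0$ and $\|U\|\le R_0$, it diverges when $|y(0)|$ is large. If $\operatorname{Re}\lambda=0$ and $B^*\varphi=0$, its modulus is constant.

#### 3.1.2 Proof of Proposition 1

We use the closure properties of $\mathrm{Lip}_m$ recalled in Section 4.2. On $C([0,T],H)$, the map
$$\mathcal N(y)(t)=\int_0^te^{(t-s)A}G(0)f(y(s))\,ds$$
is of class $\mathrm{Lip}_m$ and is $q$-Lipschitz. Hence $z\mapsto\phi_\cdot z=(I-\mathcal N)^{-1}(e^{\cdot A}z)$ is of class $\mathrm{Lip}_m$, with Lipschitz constant at most $M_T/(1-q)$. It follows that
$$\mathrm{Lip}(h-I)\le \frac q{1-q}\le\frac12.$$
Thus $h$ is a bijection and $h,h^{-1}\in\mathrm{Lip}_m$. Define $\nu\in\mathrm{Lip}_m$ by
$$\nu(h(z))=\int_0^Tf(\phi_sz)(s)\,ds.$$

Fix $z$, write $w_\tau=f(\phi_\tau z)$, and set
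$$U(t)=\int_0^\infty w_\tau(\tau-t)\,d\tau,\qquad t\ge-T.$$
The input $t\mapsto w_\tau(\tau-t)$ is supported in $[\tau-T,\tau]$. Starting from rest, the response of (1) to this input is $G(\tau-t)w_\tau$ on that interval and $e^{(t-\tau)A}G(0)w_\tau$ afterwards. The input-to-state map is bounded and linear, so these responses can be integrated in $\tau$. The solution with input $U$ and $x(-T)=e^{-TA}z$ is therefore, for $t\ge0$,
$$x(t)=e^{tA}z+\int_0^te^{(t-\tau)A}G(0)w_\tau\,d\tau+\int_t^{t+T}G(\tau-t)w_\tau\,d\tau=h(\phi_tz).$$
For $t\ge0$ we also have $U(t)=\int_0^Tw_{t+s}(s)\,ds=\nu(x(t))$. So $x$ is the closed-loop trajectory from $h(z)$.

By dominated convergence, $U$ is $C^p$ and
$$U^{(j)}(t)=(-1)^j\int_t^{t+T}w_\tau^{(j)}(\tau-t)\,d\tau,\qquad t\ge0,\quad 0\le j\le p.$$
These derivatives are bounded independently of $z$ and $t$. ∎

#### 3.1.3 Proof of Proposition 2

Write $B=(B_1,B_2)$. By a) and b), the pair $(A_1,B_1)$ is stabilizable and has no eigenvalue with positive real part. We apply the $SISS_L$ stabilization theorem of [15] on the finite-dimensional input space $(\ker B_1)^\perp$. With smooth saturations that are linear near $0$ and constant at infinity, it gives the following statement.

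**Lemma 1 ([15]).** *There is a map $\kappa_1:\mathbb R^n\to\mathcal U$, in every $\mathrm{Lip}_m$, that equals a linear map $K$ on a ball $V$ centered at $0$, with $A_K=A_1+B_1K$ Hurwitz. There is also $\delta>0$ such that, whenever $\sup_t\|v(t)\|\le\delta$, every solution of $\dot\xi=A_1\xi+B_1(\kappa_1(\xi)+v)$ eventually stays in $V$.*

*Choice of the pulse.* Take $\psi\in C_c^\infty((0,1))$, nonnegative and of integral $1$, such that $\int\psi(s)e^{\lambda s}ds\ne0$ for all imaginary $\lambda$. To obtain it, start from any nonzero nonnegative bump. Its Laplace transform has countably many zeros, so it suffices to multiply the bump by a suitable $e^{as}$ and normalize.

Put $\psi_T(s)=\psi(s/T)/T$ and $\Psi=\int\psi_T(s)e^{sA_1}ds$. We look for $f(z)=\psi_T(\cdot)\kappa(z)$. For $T\le1$,
$$q\le M_1C_1\sqrt T\,\|\psi\|_\infty\mathrm{Lip}(\kappa).$$
Fix $T$ so small that $\|\Psi^{-1}\|\le2$ and that (3) holds whenever $\mathrm{Lip}(\kappa)\le2\,\mathrm{Lip}(\kappa_1)+1$.

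The auxiliary system is $\dot z=Az+\Gamma u$ with $u=\kappa(z)$, where $\Gamma u=G(0)(\psi_Tu)=(\Psi B_1u,\Gamma_2u)$ is a bounded operator. If $A^*\varphi=\lambda\varphi$, then $\Gamma^*\varphi=\big(\int\psi_T(s)e^{\lambda s}ds\big)B^*\varphi$. So $(A,\Gamma)$ satisfies b).

*Choice of $\kappa$.* Let
$$S=\int_0^\infty e^{-sA_2}\Gamma_2Ke^{sA_K}ds.$$
Differentiating $e^{-tA_2}Se^{tA_K}$ at $t=0$ shows that $S$ maps into $D(A_2)$ and that $A_2S-SA_K=\Gamma_2K$. In the coordinates $\xi=\Psi^{-1}z_1$ and $y=z_2+S\xi$, the system becomes
$$\dot\xi=A_1\xi+B_1u,\qquad\dot y=A_2y+\tilde B(u-K\xi),\qquad\tilde B=\Gamma_2+SB_1.$$
No eigenvector $\varphi$ of $A_2$ satisfies $\tilde B^*\varphi=0$. Otherwise $\langle y,\varphi\rangle$ would be an uncontrolled mode of $(A,\Gamma)$ with imaginary eigenvalue, contrary to b).

Let $\sigma(v)=v/(1+\|v\|^2)^{1/2}$ and
$$\kappa(z)=\kappa_1(\xi)-\varepsilon\sigma(\tilde B^*y).$$
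Choose $0<\varepsilon\le\delta$ so small that $\mathrm{Lip}(\kappa)\le2\,\mathrm{Lip}(\kappa_1)+1$. Then $f$ is a pulse law in every $\mathrm{Lip}_m$.

*Stability.* By Lemma 1, $\xi$ eventually stays in $V$. There the equations are
$$\dot\xi=A_K\xi-\varepsilon B_1\sigma(\tilde B^*y),\qquad\dot y=A_2y-\varepsilon\tilde B\sigma(\tilde B^*y).$$
Since $\sigma$ is monotone, the flow of the second equation is nonexpansive. In particular $\|y\|$ is nonincreasing, and $\|\xi(t)\|\le C(\|\xi(0)\|+\|y(0)\|)$ as long as $\xi$ has remained in $V$. Small initial states thus keep $\xi$ in $V$ and have linear overshoot.

It remains to show that all solutions of the second equation tend to $0$. If $y(0)\in D(A_2)$, the solution is classical and nonexpansiveness gives $\|\dot y(t)\|\le\|\dot y(0)\|$. Then $A_2y$ is bounded, so the orbit is precompact. The solution from an $\omega$-limit point $y_\infty$ has constant norm, which forces $\tilde B^*e^{tA_2}y_\infty=0$ for all $t\ge0$. Averaging against $e^{-\lambda t}$ shows that $\tilde B^*$ annihilates each eigencomponent of $y_\infty$. Hence $y_\infty=0$.

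Density and nonexpansiveness extend the convergence to all $y(0)$. Finally, $\xi\to0$ because $A_K$ is Hurwitz. ∎

### 3.2 Proof of Theorem 2

#### 3.2.1 Reduction of item i) to Proposition 3

The construction also serves for Theorem 3. Let $A$ be skew-adjoint and $(A,B)$ exactly controllable, and consider either of two cases:

- $B$ is bounded, $\beta=0$ and $m\ge1$;
- $B$ is admissible, $\beta=\frac12$ and $m\ge2$.

The next lemma, which follows [4, 5], is proved in the Appendix.

**Lemma 2.** *There exist $T>0$, $\eta\in C_c^\infty((0,T))$ and an invertible operator $Q$ on $H$, with $Q^{-1}$ bounded on $H_l$ for every integer $l\ge0$, such that*
$$(Wv)(s)=\eta(s)B^*e^{-sA}Q^{-1}v\tag{5}$$
*satisfies $G(0)Wv=v$ for $v\in H_1$. Moreover, for all $j,l\ge0$,*
$$\|B^*\Delta_j\|\le C2^{j\beta},\qquad\|(W\Delta_jv)^{(l)}\|_\infty\le C(l)\,2^{j(l+\beta)}\|\Delta_jv\|.\tag{6}$$

Fix a smooth function $\chi:[0,\infty)\to(0,1]$ with $\chi(s)=1$ for $s\le1$ and $\chi(s)=1/s$ for $s\ge2$. Set
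$$\mu_j=2^{jp/m},\qquad\gamma_j=2^{-j(p+\beta)}\mu_j,\qquad s_j(z)=\mu_j\|\Pi_jz\|,\qquad g_j=\chi(s_{j-1})\chi(s_j),$$
where $s_{-1}=0$. The gains $\gamma_j$ are nonincreasing. Define
$$F_j(z)=\gamma_jg_j(z)\Delta_jz,\qquad F=\sum_{j\ge0}F_j,\qquad f=-\varepsilon\sum_{j\ge0}WF_j.\tag{7}$$
The factor $\chi(s_j)$ limits the effort spent on band $j$. The factor $\chi(s_{j-1})$ gives priority to the lower bands.

**Proposition 3.** *For small $\varepsilon>0$, $f$ is a pulse law of class $\mathrm{Lip}_m$ with a stable auxiliary flow. In addition:*

*a) $F$ is bounded as a map into $H_p$, and each $\|\Delta_j\phi_tz\|$ is nonincreasing in $t$.*

*b) Let $k,M>0$ and $\theta=p+\beta-\min(k,p/m)$. Uniformly over all $z$ with $\|\Delta_jz\|\le M2^{-jk}$ for every $j$, one has $\|\phi_tz\|\le Ct^{-k/\theta}$ if $\theta>0$, and $\|\phi_tz\|\le Ce^{-ct}$ if $\theta=0$.*

To deduce Theorem 2 i), take $\beta=0$ and let $\nu$ be given by Proposition 1. It is stabilizing and $p$-bounded. With $z=h^{-1}(x(0))$, we have $\|x(t)\|\le\frac32\|\phi_tz\|$. We must check that $z$ inherits the regularity of $x(0)$.

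By (5),
$$G(s)W=\int_s^T\eta(\tau)e^{(\tau-s)A}BB^*e^{-\tau A}Q^{-1}d\tau.$$
By the closed graph theorem, $BB^*$ is bounded on each $H_l$. By interpolation, $G(s)W$ is then bounded on $H_{k'}$ for every real $k'\ge0$, uniformly in $s$. Hence (4) gives
$$\|x(0)-z\|_{k'}\le C\sup_{0\le s\le T}\|F(\phi_sz)\|_{k'}.\tag{8}$$

Let $x(0)$ range over a bounded subset of $H_k$. By (8) with $k'=p$, $z$ is bounded in $H_{\min(k,p)}$. If $m=1$, we apply Proposition 3 b) with $\min(k,p)$ and the proof is complete.

If $m\ge2$, then $\gamma_j\le2^{-jp/2}$, and Proposition 3 a) yields $\|F(\phi_sz)\|_{k'+p/2}\le C\|z\|_{k'}$. By (8), a bound for $z$ in $H_{k'}$ implies one in $H_{\min(k,k'+p/2)}$. After finitely many steps, $z$ is bounded in $H_k$ and Proposition 3 b) applies.

#### 3.2.2 Proof of Proposition 3

*Bounds on the pulses.* We claim that
$$\sum_{j\ge0}g_j(z)s_j(z)\le C\qquad\text{for all }z.\tag{9}$$
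We have $s_{j+1}\ge\mu_1s_j$, with $\mu_1>1$. For $z\ne0$, let $j_0$ be the first index with $s_{j_0}>1$. Then:

- for $j<j_0$, $g_js_j=s_j\le\mu_1^{-(j_0-1-j)}$;
- for $j=j_0$, $g_js_j=\chi(s_j)s_j\le C$;
- for $j>j_0$, $g_js_j\le C\chi(s_{j-1})\le C\mu_1^{-(j-1-j_0)}$.

This proves (9). Since $\|F_j\|\le2^{-j(p+\beta)}g_js_j$, the map $F$ is bounded into $H_p$. By (6), the series defining $f(z)$ converges in $C^p(\mathbb R,\mathcal U)$, with a bound independent of $z$.

*Regularity in $z$.* For $l\ge1$, the $l$-th differential of $y\mapsto\chi(\|y\|)$ is $O(\chi(\|y\|))$ and vanishes when $\|y\|<1$. Therefore $\|D^lg_j\|\le C\mu_j^lg_j$, and $D^lg_j=0$ where $s_j<1$. For $0\le l\le m$, Leibniz's rule gives
$$D^lF_j=\mathbf 1_{\{l=1\}}\gamma_jg_j\Delta_j+O\big(2^{-j\beta}\,2^{-jp(1-l/m)}g_js_j\big).$$
All terms take values in the range of $\Delta_j$, on which $W$ has norm $O(2^{j\beta})$. After applying $W$, the remainders have a uniformly bounded sum by (9).

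For the first terms there are two cases. If $m\ge2$, then $\sum_j2^{j\beta}\gamma_j<\infty$. If $m=1$, then $B$ and $W$ are bounded, and every partial sum of $\sum_j\gamma_jg_j\Delta_j$ has norm at most $1$ by orthogonality.

So the partial sums of $\sum_jWF_j$ have uniformly bounded differentials of orders $1,\dots,m$. Their differentials of orders $0,\dots,m-1$ converge uniformly. Hence $f\in\mathrm{Lip}_m$ and $\mathrm{Lip}(f)\le C\varepsilon$. Fix $\varepsilon$ so that (3) holds.

*Stability.* Since $G(0)W=I$, the auxiliary system is $\dot z=Az-\varepsilon F(z)$. The amplitudes $a_j(t)=\|\Delta_j\phi_tz\|$ satisfy
$$\dot a_j=-\varepsilon\gamma_jg_ja_j.$$
Thus all $a_j$, all $s_j$, and $\|\phi_tz\|$ are nonincreasing.

Let $t_j$ be the first time at which $s_j\le1$, and let $t_{-1}=0$. Then $t_{j-1}\le t_j$. On $[t_{j-1},t_j)$ we have $g_l=1$ for $l<j$ and $g_j=\chi(s_j)$. Since $\gamma_l\ge\gamma_j$ for $l<j$, on this interval
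$$\dot s_j\le-\varepsilon\gamma_j\chi(s_j)s_j\le-c\gamma_j.$$
At time $t_{j-1}$ we have $s_j\le\mu_1+\mu_ja_j(0)$. By induction every $t_j$ is finite, and
$$t_j-t_{j-1}\le C\big(\gamma_j^{-1}+2^{j(p+\beta)}a_j(0)\big).\tag{10}$$
After time $t_j$ we have $g_j=1$, so
$$a_j(t)\le a_j(0)\exp\big(-\varepsilon\gamma_j(t-t_j)_+\big).\tag{11}$$
Dominated convergence gives $\phi_tz\to0$. The flow is therefore stable, and a) is proved.

*Decay.* Suppose $a_j(0)\le M2^{-jk}$. We have $\gamma_j^{-1}\le2^{j\theta}$, and the right side of (10) is at most $C2^{j\theta}$. If $\theta>0$, then $t_j\le C2^{j\theta}$ and (11) gives
$$\|\phi_tz\|\le C\sum_{j\ge0}2^{-jk}\exp(-\varepsilon2^{-j\theta}t)\le Ct^{-k/\theta}.$$
The last bound follows by splitting the sum at $2^{j\theta}=t$.

If $\theta=0$, then $\beta=0$, $m=1$ and $k\ge p$. Now $t_j\le C(j+1)$. For $t\ge t_j$,
$$\|\phi_tz\|\le\mu_j^{-1}+\sum_{l>j}a_l(0)\le C2^{-jp},$$
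which is exponential decay. ∎

#### 3.2.3 Proof of item ii)

Let $\nu$ be stabilizing and $p$-bounded, and let it agree near $0$ with $\tilde\nu\in\mathrm{Lip}_m$. With $L$ as in Definition 2, fix $\tau>0$ such that
$$\tau L\|B\|\,\mathrm{Lip}(\tilde\nu)\le\tfrac14.$$
Fix a nonnegative $\psi\in C_c^\infty((0,\tau))$ of integral $1$. Write $U_x$ for the control signal from the initial state $x$. For $N\ge1$, set
$$J_N(x)=\int\psi(s)e^{-iNs}U_x(s)\,ds.$$
Integrating by parts $p$ times gives $\|J_N(x)\|\le CN^{-p}$.

On a small ball $\|x\|\le r_0$, the signal $U_x$ is also the one produced by $\tilde\nu$. The contraction argument of Section 3.1.2 shows that the latter is a $\mathrm{Lip}_m$ function of $x$ with values in $C([0,\tau],\mathcal U)$. Thus $D^{m-1}J_N$ is Lipschitz on this ball, uniformly in $N$. Apply the Landau–Kolmogorov inequality (15) along the radii of the ball. Since $J_N(0)=0$, we obtain
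$$\|J_N(x)\|\le CN^{-p}\min\big(1,N^{p/m}\|x\|\big),\qquad\|x\|\le r_0.\tag{12}$$

There are arbitrarily large $N$ with unit eigenvectors $A\varphi=iN\varphi$. Take
$$x(0)=a(\varphi+\bar\varphi),\qquad a=\tfrac12(1+N^2)^{-k/2}.$$
Then $\|x(0)\|_k\le1$. For large $N$, $\|x(t)\|\le\sqrt2La\le r_0$ for all $t\ge0$. Put
$$y(t)=e^{-iNt}\langle x(t),\varphi\rangle,\qquad Y(t)=\int\psi(s)y(t+s)\,ds.$$
We have $y(0)=a$ and $\dot y=e^{-iNt}\langle U,B^*\varphi\rangle$. The choice of $\tau$ gives $|Y(0)-a|\le\sqrt2a/4$, so $|Y(0)|\ge a/2$.

Because the feedback is static, $U(t+s)=U_{x(t)}(s)$. Hence $\dot Y(t)=e^{-iNt}\langle J_N(x(t)),B^*\varphi\rangle$. By (12),
$$|\dot Y|\le C'aN^{-\theta(k)},$$
with $C'$ independent of $N$. So $|Y(t)|\ge a/4$ at $t=N^{\theta(k)}/(4C')$. Consequently some $t'\in[t,t+\tau]$ satisfies
$$E_k(t')\ge\|x(t')\|\ge a/4\ge c\,(t')^{-k/\theta(k)}.$$
These times tend to infinity with $N$. ∎

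**Remark 1.** The robustness property $SISS_L$ obtained in [8] cannot hold here. Take any $p$-bounded feedback law and add the disturbance $2\delta\operatorname{Re}(e^{iNt}\varphi)$ to (1). On $[t,t+\tau]$, with $\tau\le1$, the state is within $C\delta\tau$ of the undisturbed trajectory from $x(t)$. Hence $\operatorname{Re}\dot Y\ge\delta-C\delta\tau-C(\tau)N^{-p}$. For every $\delta>0$, taking $\tau$ small and then $N$ large produces an unbounded trajectory.

### 3.3 Proof of Theorem 3

#### 3.3.1 Proof of item i)

Apply Propositions 1 and 3 with $\beta=\frac12$ and $m=2p$. As before, $\|x(t)\|\le\frac32\|\phi_tz\|$ with $z=h^{-1}(x(0))$.

Let $j\ge1$. On the range of $\Delta_j$, the operator $A$ has an inverse of norm $O(2^{-j})$. For $w=f(\phi_sz)$, integration by parts gives
$$\Delta_jG(s)w=-A^{-1}\Delta_jBw(s)-\int_s^Te^{(\tau-s)A}A^{-1}\Delta_jBw'(\tau)\,d\tau.$$
The pulses are uniformly bounded in $C^1$, so (6) and (4) yield
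$$\|\Delta_j(x(0)-z)\|\le C2^{-j/2}.$$
The same bound is immediate for $j=0$. If $x(0)$ is bounded in $H_k$, then $\|\Delta_jz\|\le C2^{-jk'}$ with $k'=\min(k,\frac12)$. Proposition 3 b) gives the exponent $k'/(p+\frac12-k')=\alpha(k)$. ∎

#### 3.3.2 Proof of item ii)

For the string, $A(w,v)=(v,w'')$ is skew-adjoint and $B^*(w,v)=v(1)$. For $n\in\mathbb Z$, let
$$\omega_n=(n+\tfrac12)\pi,\qquad\varphi_n=(-1)^n\Big(\frac{\sin\omega_n\xi}{i\omega_n},\ \sin\omega_n\xi\Big).$$
These vectors form an orthonormal basis, with $A\varphi_n=i\omega_n\varphi_n$, $B^*\varphi_n=1$ and $\bar\varphi_n=\varphi_{-n-1}$. Parseval's identity gives $\int_0^2|B^*e^{-sA}z|^2ds=2\|z\|^2$. This proves admissibility and exact controllability. The coordinates $x_n=\langle x,\varphi_n\rangle$ satisfy $\dot x_n=i\omega_nx_n+U$.

Fix a nonzero nonnegative $\zeta\in C_c^\infty((1,2))$. For large $N$, define
$$Y(t)=\sum_n\zeta(\omega_n/N)e^{-i\omega_nt}x_n(t),\qquad P_l(t)=\sum_n(i\omega_n)^{-l}\zeta(\omega_n/N)e^{-i\omega_nt}.$$
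Then $\dot Y=P_0U$ and $\dot P_{l+1}=-P_l$. By the Cauchy–Schwarz inequality,
$$|Y(t)|\le C\sqrt N\,\|x(t)\|.\tag{13}$$

Let $d(t)$ be the distance from $t$ to $2\mathbb Z$. The trivial bound and two summations by parts give
$$|P_l(t)|\le CN^{1-l}\min\big(1,(Nd(t))^{-2}\big),\qquad0\le l\le p.$$
In particular, $\int_0^t|P_p|\le CtN^{-p}$ for $t\ge1$. Integrating by parts in time,
$$Y(t)-Y(0)=-\sum_{l=0}^{p-1}\big[P_{l+1}U^{(l)}\big]_0^t+\int_0^tP_pU^{(p)}.$$
For odd integers $t\ge1$ we have $d(t)=1$, and therefore
$$\big|Y(t)-Y(0)-P_1(0)U(0)\big|\le C\big(N^{-1}+tN^{-p}\big).\tag{14}$$
The constant is independent of the initial state. By Riemann sums, $|P_1(0)|$ tends to $c_0=\frac1\pi\int\zeta(s)s^{-1}ds>0$ as $N\to\infty$.

*The case $k<\frac12$.* Take
$$x(0)=\delta N^{-k-1/2}\sum_{n\ge0}\zeta(\omega_n/N)(\varphi_n+\bar\varphi_n).$$
For a small fixed $\delta>0$, we have $\|x(0)\|_k\le1$ and $Y(0)\ge cN^{1/2-k}$. The term $P_1(0)U(0)$ is bounded.

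Given a large odd $t$, choose $N$ by $N^{p+1/2-k}=C_0t$, where $C_0$ is a large fixed constant. Then (14) gives $|Y(t)|\ge\frac c2N^{1/2-k}$. By (13),
$$E_k(t)\ge c'N^{-k}=c''t^{-\alpha(k)}.$$

*The fundamental mode, and the case $k\ge\frac12$.* For $a>0$, the circle $\{a(e^{is}\varphi_0+e^{-is}\bar\varphi_0):s\in\mathbb R\}$ is a periodic orbit of the uncontrolled string. A stabilizing law cannot vanish on all of it. Choose $x(0)$ on this circle with $U(0)=\nu(x(0))\ne0$. Then $Y(0)=0$ for large $N$.

Given a large odd $t$, choose $N$ by $N^p=C_0t$, with $C_0$ large in terms of $|U(0)|$. By (14), $|Y(t)|\ge c_0|U(0)|/2$. By (13),
$$\|x(t)\|\ge cN^{-1/2}=c't^{-1/(2p)}.$$
This proves the last assertion of the theorem. For small $a$ we have $\|x(0)\|_k\le1$, which gives the bound on $E_k$. ∎

**Remark 2.** Open-loop controls escape the last bound. Let $x_0$ be a finite combination of modes, and use (5) to define
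$$u(t)=-\frac1n\sum_{l=1}^n\big(We^{lTA}x_0\big)(lT-t).$$
Since $G(0)W=I$, this control steers $x_0$ to $0$ at time $nT$. The pulses have disjoint supports, so by (6) the derivatives of $u$ of orders $0,\dots,p$ are $O(1/n)$. They obey the prescribed bounds when $n$ is large.

## 4 Appendix

### 4.1 Proof of Lemma 2

Let $T=T_0+2$, and take a nonnegative $\eta\in C_c^\infty((0,T))$ equal to $1$ on $[1,T_0+1]$. Define $Q$ by
$$\langle Qz,z'\rangle=\int\eta(s)\langle B^*e^{-sA}z,B^*e^{-sA}z'\rangle\,ds.$$
By admissibility and exact controllability, $Q$ extends to a bounded, self-adjoint, invertible operator on $H$.

The operator $e^{tA}Qe^{-tA}$ is given by the same formula with $\eta(s-t)$ in place of $\eta(s)$. It is therefore $C^\infty$ in $t$ in operator norm, and so is its inverse. The identity
$$e^{tA}Q^{-1}v=(e^{tA}Qe^{-tA})^{-1}e^{tA}v$$
then shows that $Q^{-1}$ is bounded on each $H_l=D(A^l)$. For $v\in H_1$, the definitions give $G(0)Wv=QQ^{-1}v=v$.

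Next we show that
$$\|B^*z\|\le C\|z\|^{1-\beta}\|z\|_1^\beta,\qquad z\in H_1.$$
This is clear when $B$ is bounded and $\beta=0$. For $\beta=\frac12$, put $y(s)=B^*e^{-sA}z$. Admissibility gives $\|y\|_{L^2(0,1)}\le C\|z\|$ and $\|y'\|_{L^2(0,1)}\le C\|z\|_1$. The claim follows from $\|y(0)\|^2\le\|y\|_{L^2}^2+2\|y\|_{L^2}\|y'\|_{L^2}$.

The first estimate in (6) is now immediate. Differentiating (5) gives
$$\|(Wv)^{(l)}\|_\infty\le C(l)\|v\|_l^{1-\beta}\|v\|_{l+1}^\beta,$$
which implies the second. ∎

### 4.2 The classes $\mathrm{Lip}_m$ and the Landau–Kolmogorov inequality

The differentials of orders $1,\dots,m-1$ of a $\mathrm{Lip}_m$ map are bounded and Lipschitz. By the chain rule, the class is closed under composition. If $f\in\mathrm{Lip}_m$, so is the map $y\mapsto f\circ y$ on continuous curves over a compact interval.

If $\mathcal N\in\mathrm{Lip}_m$ is a strict contraction, then $I-\mathcal N$ has a Lipschitz inverse $\mathcal R$. For $m\ge2$, the inverse function theorem gives $D\mathcal R=(I-D\mathcal N\circ\mathcal R)^{-1}$. Induction on the order then shows that $\mathcal R\in\mathrm{Lip}_m$.

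Finally, we used the classical Landau–Kolmogorov inequality. For a real function $g$ on $[0,r_0]$ with Lipschitz derivative of order $m-1$,
$$\mathrm{Lip}(g)\le C(m,r_0)\Big(\|g\|_\infty+\|g\|_\infty^{1-1/m}\,\mathrm{Lip}(g^{(m-1)})^{1/m}\Big).\tag{15}$$
It extends to functions with values in a Hilbert space by taking real parts of inner products with unit vectors.
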